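# The Burn-In of Variance-Dependent Regret in Linear Mixture MDPs: A Hierarchy of Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao et al. (2023) proved a regret bound of $\tilde O(d\sqrt{\mathrm{Var}_K^*}+d^2)$ for linear mixture MDPs, where $d$ is the dimension and $\mathrm{Var}_K^*$ is the total variance of the optimal value function over $K$ episodes. The additive term in their bandit bound is only $d$. We ask how long learning must take when $\mathrm{Var}_K^*$ is small. For horizon $H\ge3$, adaptively chosen initial states and $\mathrm{Var}_K^*\le1$, we show that
$$\tilde\Theta\big(d^{\,2-(2/3)^{H-2}}\big)$$
episodes are necessary and sufficient to make the average regret a small constant. The exponent runs through $4/3,14/9,46/27,\dots$, and $d^2$ becomes necessary at a horizon of order $\log\log d$. We also find the sharp rate for every variance budget between $d$ and $d^2$, and we construct MDPs that force regret $\Omega(d^2)$ although the optimal value function has zero variance everywhere. The upper bounds rest on a new confidence inequality, which uses the nonnegativity of transition probabilities to improve on Bernstein-type widths during the burn-in.

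## 1 Introduction

Variance-dependent regret bounds interpolate between noisy and noiseless environments. For linear bandits with noise variances $\sigma_k^2$, Zhao et al. (2023) obtained regret $\tilde O(d\sqrt{\sum_k\sigma_k^2}+d)$, which is optimal at both ends. For linear mixture Markov decision processes (MDPs), their algorithm UCRL-AVE attains $\tilde O(d\sqrt{\mathrm{Var}_K^*}+d^2)$.

The term $d^2$ is invisible in the worst case, because $\min\{K,d^2\}\le d\sqrt K$. In the variance-dependent bound it dominates whenever $\mathrm{Var}_K^*\le d^2$. Deterministic MDPs do not explain it: there every mispredicted transition gives a new linear equation, so regret $d$ suffices. However, $\mathrm{Var}_K^*$ can be small while the transitions are very random. This leads to the following question.

> *If the optimal value function has almost no variance, how many episodes does it take to learn a linear mixture MDP?*

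### 1.1 Our Contributions

The answer is a power of $d$ whose exponent depends on the horizon; see Table 1. For a fixed initial state we also improve the regret bound of UCRL-AVE at every constant horizon, from $\tilde O(d^2)$ to $\tilde O(d^{2-(2/3)^{H-2}})$, when the variance budget is one.

| Result | Bound | Initial states | $H=3$ | $H=4$ | General $H$ |
|---|---|---|---|---|---|
| Zhao et al. (2023) | upper | adaptive | $d^2$ | $d^2$ | $d^2$ |
| **Theorem 2.3** | upper | adaptive | $d^{4/3}$ | $d^{14/9}$ | $d^{2-(2/3)^{H-2}}$ |
| **Theorem 3.1** | lower | adaptive | $d^{4/3}$ | $d^{14/9}$ | $d^{2-(2/3)^{H-2}}$ |
| **Theorem 3.1** | lower | fixed | $d^{5/4}$ | $d^{23/16}$ | $d^{2-(3/4)^{H-2}}$ |

*Table 1: Burn-in time (Definition 2.1) for variance budget one, up to logarithmic factors. UCRL-AVE is computationally efficient; our upper bounds are information-theoretic.*

The proofs use three techniques.

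- **A cube-root confidence width.** An event of probability $p$ whose observation carries gain $g$ has Bernstein-type width $\sqrt{dgp}$. For a suitable notion of gain, we show that $(dg)^{1/3}(p+g)^{2/3}$ is also a valid width.
- **A stagewise recursion.** A total error $z$ at one stage acts as noise at the preceding stage, where it causes total error $(dz)^{2/3}$.
- **Cascades of gates.** The hard instances run this recursion backwards. Each gate lets about $z$ of $(dz)^{2/3}$ episodes through, so that little variance is ever realized.

### 1.2 Related Work

**Variance-dependent regret.** Linear mixture MDPs were studied by Ayoub et al. (2020), and Zhou and Gu (2022) established the horizon-free rate $d\sqrt K$. The quantity $\mathrm{Var}_K^*$ comes from Zhao et al. (2023) and, for tabular MDPs, Zhou et al. (2023). Zhao et al. (2026) prove bounds in terms of it for linear MDPs. We know of no earlier improvement of the $d^2$ term for linear mixture MDPs, nor of a superlinear lower bound at constant total variance.

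**Information-theoretic analysis.** Passing from Bayesian to worst-case guarantees by duality, with concave potentials of the posterior, follows Bubeck et al. (2015) and Lattimore and Szepesvári (2019). Rate–distortion compression of the parameter was used by Dong and Van Roy (2018) and Russo and Van Roy (2022). We combine these ideas with the entropic barrier of Bubeck and Eldan (2015) and the Gaussian comparison theorem of Bizeul and Klartag (2025).

**Lower bounds.** Hiding information behind unlikely events is central to Weisz et al. (2021). Jin (2026) shows that adaptive action sets change the dimension dependence of linear bandits. Our sharp lower bound also uses adaptivity, in order to stop the learner from concentrating its measurements.

**Notation.** We write $a\lesssim b$ for inequality up to an absolute constant, and $\|x\|_\Sigma^2=x^\top\Sigma x$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors. The letter $L$ denotes a factor bounded by a fixed polynomial in $H$ and $\log(2dKB)$, and may change from line to line.

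## 2 Learning Linear Mixture MDPs with Small Variance

### 2.1 Problem Setup

A *model* consists of finite sets $\mathcal S,\mathcal A$ of arbitrary size, a reward $r:\mathcal S\times\mathcal A\to[0,1]$, and features $\phi(s'|s,a)\in\mathbb R^d$, all known to the learner. For every $V:\mathcal S\to[0,1]$, the vector $\phi_V(s,a)=\sum_{s'}\phi(s'|s,a)V(s')$ has norm at most one. Fix $B\ge1$. A parameter $\theta$ is *admissible* if $\|\theta\|_2\le B$, $P_\theta=\langle\phi,\theta\rangle$ is a transition kernel, and every $H$-step trajectory has total reward at most one.

The true parameter $\theta^*$ is admissible. In episode $k$, an adversary who knows $\theta^*$ and the past chooses $s_1^k$, and the learner plays a policy $\pi_k$. With $[\mathbb VV](s,a)$ the variance of $V(s')$ under $P_{\theta^*}(\cdot|s,a)$, let
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k)\big],\qquad \mathrm{Var}_K^*=\sum_{k=1}^K\sum_{h=1}^H[\mathbb VV^*_{h+1}](s_h^k,a_h^k).$$

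**Definition 2.1.** For $B=d$, let
$$\mathfrak R(K,\Lambda)=\sup_{\text{model}}\ \inf_{\text{algorithm}}\ \sup_{\theta^*,\,\text{adversary}}\mathbb E\big[\mathrm{Regret}(K)\,\mathbb 1\{\mathrm{Var}_K^*\le\Lambda\}\big].$$
The *burn-in time* $K^*(d,H,\Lambda)$ is the largest $K$ with $\mathfrak R(K,\Lambda)>K/10$.

Throughout, $H\ge3$ and $1\le\Lambda\le d^2$. Our rate is
$$R_H(\Lambda)=d^2\min\left\{\Big(\frac{\Lambda}{d^2}\Big)^{1/2},\Big(\frac{\max\{\Lambda,d\}}{d^2}\Big)^{2/3}\right\}^{(2/3)^{H-2}}.$$

### 2.2 Technical Challenges

A learner regresses on an estimate of $V^*$, so its own error acts as noise. For UCRL-AVE this gives an inequality of the form $R\lesssim d\sqrt{\Lambda+R}$ for the total error $R$, which produces the term $d^2$. Treating the stages separately suggests the recursion $z\mapsto d\sqrt z$, hence $d^{3/2}$ for $H=3$. This is still too large.

What these arguments miss is that every candidate parameter gives every event a nonnegative probability. The events of small probability therefore form a set of small metric entropy. The difficulty is to exploit this when both the set and the relevant metric change with the data.

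### 2.3 A New Confidence Inequality for Nonnegative Linear Functions

Let $c_0<1$ be a sufficiently small absolute power of two. Put $\eta=(c_0/(dHK))^{12}$ and $\eta_0=\eta^{1/4}$. Let $\Theta$ be an $\eta$-net of admissible parameters with $\log|\Theta|\le Ld$. For a distribution $\mu$ on $\Theta$, write $m_\mu$ for its mean and $P_\mu=P_{m_\mu}$.

A *test* is a vector $x$ with $\|x\|_2\le1$ and $0\le\langle x,\theta\rangle\le1$ on $\Theta$. If $\theta\sim\nu$ and $y\sim\mathrm{Bernoulli}(\langle x,\theta\rangle)$, let $\nu_y$ be the posterior. Given a divergence $D$, call $x$ *$(p,g)$-quiet at $\mu$* if some $\nu\ll\mu$ satisfies
$$\langle x,m_\nu\rangle\le p,\qquad \mathbb E_yD(\nu_y\|\mu)\le g.$$
Let $\mathcal Q_\mu(p,g)$ be the set of such tests. We allow $\nu\ne\mu$ because the posterior moves between planning an episode and visiting a state.

**Theorem 2.2.** There are a concave function $\Phi$ of distributions on $\Theta$, with $\sup\Phi-\inf\Phi\le Ld$, and a divergence $D(\nu\|\mu)\ge\mathrm{KL}(\nu\|\mu)$, convex in $\nu\ll\mu$, with the following properties.

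(a) If $\nu$ is random and $\mathbb E\nu=\mu$, then $\mathbb ED(\nu\|\mu)=\Phi(\mu)-\mathbb E\Phi(\nu)$.

(b) For all $\mu$, $p\in[\eta_0,1]$ and $g\in[\eta_0,c_0]$,
$$\mathbb E_{\theta\sim\mu}\sup_{x\in\mathcal Q_\mu(p,g)}|\langle x,\theta-m_\mu\rangle|\le L\,w(p,g),\qquad w(p,g):=\min\big\{\sqrt{dgp},\ (dg)^{1/3}(p+g)^{2/3}\big\}.$$

By (a), the gains along a run sum to $\tilde O(d)$. If the probabilities $p$ sum to $z\ge d$, the first width sums to about $d\sqrt z$ and the second to about $(dz)^{2/3}$. The second is smaller exactly when $z<d^2$.

### 2.4 The Proposed Algorithm

Algorithm 1 is Bayesian. Our worst-case algorithms are derived from it by the minimax theorem. Its bonus treats each level set of the value function as a separate test.

> **Algorithm 1.** Input: a prior and $\epsilon\in(0,1/4]$. Set $\kappa=L/\epsilon$. In episode $k$:
>
> 1. Observe $s_1^k$ and compute the posterior $\mu_k$ on $\Theta$.
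> 2. For each test $x$, let $U_k(x)$ be the minimum of $1$ and all values $\kappa w(p,g)$ such that $x\in\mathcal Q_{\mu_k}(p,g)$, where $p\in[\eta_0,1]$ and $g\in[\eta_0,c_0]$ are powers of two.
> 3. Set $Q_{k,H}=r$, and write $V_{k,h}=\max_aQ_{k,h}(\cdot,a)$. For $h=H-1,\dots,1$, set
> $$b_{k,h}=\int_0^1\min\big\{U_k(\phi_{\mathbb 1\{V_{k,h+1}>t\}}),\ U_k(\phi_{\mathbb 1\{V_{k,h+1}\le t\}})\big\}\,dt,$$
> $$Q_{k,h}=\min\{1,\ r+P_{\mu_k}V_{k,h+1}+b_{k,h}\}.$$
> 4. Play the greedy policy $\pi_k$.

### 2.5 Regret Bounds

**Theorem 2.3.** Fix a model, $K$ and $\Lambda$.

(a) For each $\epsilon\in(0,1/4]$ there is an algorithm such that, for every admissible $\theta^*$ and every adversary,
$$\mathbb E\big[\mathrm{Regret}(K)\,\mathbb 1\{\mathrm{Var}_K^*\le\Lambda\}\big]\le\epsilon K+L\epsilon^{-3}R_H(\Lambda).$$

(b) If the initial state is fixed, there is an algorithm for which the left side is at most $L\,R_H(\Lambda)$.

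**Remark 2.4.** For $H\le\log d$ the factor $L$ is polylogarithmic. For $H>\log d$ we have $R_H(\Lambda)=\Theta(d^2)$, which UCRL-AVE already attains. Unlike UCRL-AVE, our algorithms take $\Lambda$ as input.

## 3 Lower Bounds for Linear Mixture MDPs with Small Variance

### 3.1 The Hard Instances

In a *cascade*, the first action specifies a guess for each gate in a sequence, and later actions have no effect. Each gate takes one step, and is passed with a probability that depends on the guess and a secret. Failure leads to an absorbing state without reward. Passing all gates earns reward one, after which the process is absorbed.

Let $\theta^*=2(1,\text{one-hot encodings of the secret symbols})$, padded with zeros, so that $\|\theta^*\|_2\le2\sqrt d$. Each pass probability below has the form $\langle\alpha,\theta^*\rangle/2$ with $\|\alpha\|_2\le1$. The features $\alpha/2$ for passing and $(e_1-\alpha)/2$ for failing then satisfy the normalization of Section 2.1.

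Since only the first action matters, the law of total variance gives
$$\mathbb E\Big[\sum_h[\mathbb VV^*_{h+1}](s_h^k,a_h^k)\ \Big|\ \theta^*,s_1^k,\pi_k\Big]=\mathrm{Var}(\text{return})\le V_1^{\pi_k}(s_1^k).\tag{3.1}$$
A learner that rarely reaches the reward thus accumulates little variance.

### 3.2 Regret Bounds

**Theorem 3.1.** Let $d$ be sufficiently large and $\Lambda\in\{1\}\cup[d,d^2]$. There are a model, an adversary and $K=\tilde\Omega(R_H(\Lambda))$ such that every algorithm has an admissible $\theta^*$ with
$$\Pr\big(\mathrm{Var}_K^*\le\Lambda\ \text{ and }\ \mathrm{Regret}(K)\ge K/4\big)\ge1/2.$$
For $\Lambda=1$, the same holds with a fixed initial state and $K=\tilde\Omega(d^{2-(3/4)^{H-2}})$.

Combining this with Theorem 2.3(a) at $\epsilon=1/20$ and Remark 2.4 gives our main result.

**Corollary 3.2.** For every $H\ge3$ and $d\le\Lambda\le d^2$,
$$K^*(d,H,1)=\tilde\Theta\big(d^{\,2-(2/3)^{H-2}}\big),\qquad K^*(d,H,\Lambda)=\tilde\Theta\big(d^2(\Lambda/d^2)^{(2/3)^{H-1}}\big).$$

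**Remark 3.3.** For $H=3$ and $\Lambda=d^{2-\delta}$ with $0<\delta\le1$, the lower bound $d^{2-4\delta/9}$ exceeds $d\sqrt\Lambda=d^{2-\delta/2}$. Hence no bound $\tilde O(d\sqrt{\mathrm{Var}_K^*}+d^{\alpha})$ with $\alpha<2$ holds, even at horizon three.

With a longer horizon the variance can be removed entirely.

**Theorem 3.4.** Let $d$ be sufficiently large and $H\ge d$. There is a family of linear mixture MDPs with a fixed initial state in which $[\mathbb VV_{h+1}^*](s,a)=0$ for all $s,a,h$, and a number $K=\Omega(d^2)$, such that every algorithm has $\mathrm{Regret}(K)=K$ with probability at least $4/5$ on some member.

## 4 Conclusion and Future Work

Small variance of the optimal value function shortens the burn-in polynomially only at short horizons, and Corollary 3.2 says by how much. Three gaps remain: budgets $1\ll\Lambda\ll d$, the exact exponent for a fixed initial state, and the removal of $\epsilon K$ from Theorem 2.3(a). We also do not know whether an efficient algorithm attains these rates.

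## Appendix A. Proof of Theorem 2.2

### A.1 The Potential

Assume $|\Theta|\ge2$, since otherwise there is nothing to prove. Let $C_\mu$ be the covariance of $\mu$ and $\Sigma_\mu=C_\mu+\eta I$. Let $\psi$ be the entropic barrier of $\mathrm{conv}\,\Theta$, with minimizer $\theta_0$ (Lemma D.1), and put $\tilde m_\mu=(1-\eta)m_\mu+\eta\theta_0$. Let $\lambda$ range over $1,2,4,\dots,\lambda_{\max}$, where $\lambda_{\max}$ is the least power of two above $1/\eta$. Define
$$\Psi_\lambda(\mu)=\min_Z\Big\{\lambda I_\mu(\theta;Z)+\log\det\big(\mathbb E_\mu\mathrm{Cov}(\theta|Z)+\eta I\big)\Big\},$$
$$\Phi(\mu)=\mathrm{Entropy}(\mu)+\log\det\Sigma_\mu-\psi(\tilde m_\mu)+\sum_\lambda\Psi_\lambda(\mu).$$
The minimum is over channels $\theta\mapsto Z$. A channel is a distribution over posteriors with mean $\mu$, and the objective depends continuously on finitely many of its moments. By compactness and Carathéodory's theorem, a finitely valued minimizer $Z_\lambda$ exists. Each summand of $\Phi$ has oscillation at most $Ld$.

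Fix $\mu$. Write $m=m_\mu$, $\Sigma=\Sigma_\mu$, $\Gamma=\nabla^2\psi(\tilde m_\mu)^{-1}$ and $\hat\theta_\lambda=\mathbb E_\mu[\theta|Z_\lambda]$. For each summand we choose an affine function of $\nu\ll\mu$ that lies above it and touches it at $\mu$. We define $D(\nu\|\mu)$ as the sum of the gaps. This gives concavity of $\Phi$, convexity of $D$, and property (a).

For the entropy, the tangent has gap $\mathrm{KL}(\nu\|\mu)$. For the next two summands the tangents give, respectively,
$$D(\nu\|\mu)\ge\|m_\nu-m\|^2_{\Sigma^{-1}}+\sum_i(\gamma_i-1-\log\gamma_i),\tag{A.1}$$
$$D(\nu\|\mu)\gtrsim\min\{t^2,t\},\qquad t=\|m_\nu-m\|_{\Gamma^{-1}}.\tag{A.2}$$
Here $\gamma_i$ are the eigenvalues of $\Sigma^{-1}\Sigma_\nu$, and (A.2) uses Lemma D.1.

For $\Psi_\lambda$, let $Z=Z_\lambda$ and $S=\mathbb E_\mu\mathrm{Cov}(\theta|Z)+\eta I\preceq\Sigma$. Let $\nu_Z$ be the law of $Z$ when $\theta\sim\nu$. The affine function is
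$$\lambda\mathbb E_\nu\mathrm{KL}(P_{Z|\theta}\|\mu_Z)+\log\det S+\mathbb E_\nu\|\theta-\hat\theta_\lambda\|^2_{S^{-1}}+\eta\operatorname{tr}S^{-1}-d.$$
Bound $\Psi_\lambda(\nu)$ using the same channel, and apply $\log\det S'\le\log\det S+\operatorname{tr}(S^{-1}S')-d$. This yields
$$D(\nu\|\mu)\ge\lambda\mathrm{KL}(\nu_Z\|\mu_Z)+\mathbb E_\nu\big\|\mathbb E_\nu[\theta|Z]-\hat\theta_\lambda\big\|_{\Sigma^{-1}}^2.\tag{A.3}$$

### A.2 Properties of Quiet Tests

**Lemma A.1.** Let $x$ be a test and $\theta\sim\nu\ll\mu$. Let $o$ be an observation with posterior $\nu_o$, and let $y=y(o)\in[0,1]$ satisfy $\mathbb E[y|\theta]=\langle x,\theta\rangle$. If $\mathrm{Var}(y)\le p$ and $\mathbb ED(\nu_o\|\mu)\le g\le c_0$, then $\Sigma_\nu\preceq2\Sigma$ and
$$\|x\|_\Sigma^2\lesssim pg+\eta,\qquad |\langle x,m_\nu-m\rangle|\le\sqrt g\|x\|_\Sigma,$$
$$\|\Sigma x-C_\nu x\|_{\Sigma^{-1}}\lesssim\sqrt g\|x\|_\Sigma+\sqrt\eta,\qquad \|C_\nu x\|_{\Gamma^{-1}}\lesssim\sqrt{pg}+g.$$

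*Proof.* By convexity, $D(\nu\|\mu)\le g$. Then (A.1) gives the second inequality and $|\gamma_i-1|\lesssim\sqrt g$. The latter gives $\Sigma_\nu\preceq2\Sigma$ and the third inequality. Next,
$$C_\nu x=\mathrm{Cov}(\theta,y)=\mathbb E\big[(y-\mathbb Ey)(m_{\nu_o}-m)\big].$$
Cauchy–Schwarz and (A.1) give $\|C_\nu x\|_{\Sigma^{-1}}\le\sqrt{pg}$. Adding the third inequality proves the first, because $c_0$ is small. For the last, use the same identity with (A.2), applying Cauchy–Schwarz where $t\le1$ and $|y-\mathbb Ey|\le1$ elsewhere. ∎

For $p,g\ge\eta_0$, every $x\in\mathcal Q_\mu(p,g)$ therefore has $\|x\|_\Sigma\lesssim\sqrt{pg}$. Since $\mathbb E\|\theta-m\|_{\Sigma^{-1}}\le\sqrt d$, this proves the width $\sqrt{dgp}$.

For the other width we may replace $p$ by $\max\{p,g\}$. From now on $\eta_0\le g\le p$ and $\mathcal Q=\mathcal Q_\mu(p,g)$. Note that $0\in\mathcal Q$ and $\eta\le g^2p$. The next lemma is where nonnegativity is exploited.

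**Lemma A.2.** For a large absolute constant $C$ and all $\rho\ge Cg\sqrt p$, a subset of $\mathcal Q$ that is $\rho$-separated in $\|\cdot\|_\Sigma$ has log-cardinality at most $Lp^3g/\rho^4$.

*Proof.* By Lemma A.1, $\langle x,\tilde m_\mu\rangle\lesssim p$ on $\mathcal Q$. Let $Y$ be the log-concave vector in $\mathrm{conv}\,\Theta$ with mean $\tilde m_\mu$ and covariance $\Gamma$. Since $\langle x,Y\rangle\ge0$, we have $\sup_{x\in\mathcal Q}\langle x,\tilde m_\mu-Y\rangle\lesssim p$. Lemma D.2 gives
$$\mathbb E\sup_{x\in\mathcal Q}\langle x,\Gamma^{1/2}G\rangle\le Lp$$
for a standard Gaussian vector $G$.

Take $x,x'\in\mathcal Q$ with witnesses $\nu,\nu'$, and put $u=x-x'$. In $\|u\|_\Sigma^2=\langle u,\Sigma x-\Sigma x'\rangle$, replace $\Sigma x$ by $C_\nu x$ and $\Sigma x'$ by $C_{\nu'}x'$. Lemma A.1 gives
$$\|u\|_\Sigma^2\lesssim\|u\|_\Gamma\sqrt{pg}+\|u\|_\Sigma\,g\sqrt p.$$
So $\|u\|_\Sigma\ge\rho$ implies $\|u\|_\Gamma\gtrsim\rho^2/\sqrt{pg}$. Sudakov's minoration completes the proof. ∎

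**Lemma A.3.** Under $\mu$, for all $u\ne0$ and $t>0$,
$$\Pr\big(\langle u,\theta-\hat\theta_\lambda\rangle>t\big)\le e\exp\big(-t^2/(\lambda\|u\|_\Sigma^2)\big).$$

*Proof.* Let $\beta$ be this probability, and append the indicator of the event to $Z_\lambda$. The mutual information grows by at most $\beta\log(e/\beta)$. The matrix $S$ decreases by some $E\succeq0$ with $u^\top Eu\ge\beta t^2$. Hence $\log\det S$ decreases by at least $\operatorname{tr}(S^{-1}E)\ge\beta t^2/\|u\|_\Sigma^2$. Optimality of $Z_\lambda$ forces $t^2/\|u\|_\Sigma^2\le\lambda\log(e/\beta)$. ∎

**Lemma A.4.** For $x\in\mathcal Q$ and $q>0$,
$$\mathbb E_\mu\min\{\langle x,\hat\theta_\lambda-m\rangle^2,q^2\}\lesssim(p+q)g/\lambda+g^2p.$$

*Proof.* Since $x$ is a test, we may assume $q\le1$. Let $\nu$ be a witness, $Z=Z_\lambda$, and $\delta=\langle x,\mathbb E_\nu[\theta|Z]-m_\nu\rangle$. Averaging (A.3) over the posteriors $\nu_y$ gives
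$$I_\nu(Z;y)+\mathrm{KL}(\nu_Z\|\mu_Z)\le g/\lambda.$$
The Bernoulli inequality $\mathrm{kl}(a,b)\ge(a-b)^2/(2\max\{a,b\})$ gives $\mathbb E_\nu[\delta^2/(p+|\delta|)]\le2g/\lambda$. Therefore $\mathbb E_\nu\min\{\delta^2,q^2\}\le2(p+q)g/\lambda$.

By (A.3) and Lemma A.1, $\delta-\langle x,\hat\theta_\lambda-m\rangle$ has second moment $\lesssim g\|x\|_\Sigma^2\lesssim g^2p$ under $\nu$. This proves the claim under $\nu_Z$. Lemma D.3 transfers it to $\mu_Z$ at an additional cost of $2q^2g/\lambda$. ∎

### A.3 Chaining

Let $\Delta=(dgp^2)^{1/3}$. We must show that $\mathbb E\sup_{\mathcal Q}|\langle x,\theta-m\rangle|\le L\Delta$. This is trivial if $\Delta>1$, and follows from the first width if $\Delta<p$. So assume $p\le\Delta\le1$, and put
$$\tau^2=\Delta^2/d=gp^2/\Delta\ge g^2p.$$
Let $\lambda_*$ be the power of two in $[\Delta/p,2\Delta/p)$, and let $\rho_\lambda=C\tau\sqrt{\lambda/\lambda_*}$. Draw the $Z_\lambda$ independently given $\theta$, and decompose
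$$\theta-m=(\theta-\hat\theta_{\lambda_*})+\sum_{\lambda_*\le\lambda<\lambda_{\max}}(\hat\theta_\lambda-\hat\theta_{2\lambda})+(\hat\theta_{\lambda_{\max}}-m).$$
For any random vector $\xi$ and any set $\mathcal U$, Cauchy–Schwarz in the geometry of $\mathbb E\xi\xi^\top$ gives
$$\mathbb E\sup_{u\in\mathcal U}|\langle u,\xi\rangle|\le\Big(d\sup_{u\in\mathcal U}\mathbb E\langle u,\xi\rangle^2\Big)^{1/2}.\tag{A.4}$$
By (A.4) and Lemma A.4 with $q=1$, the last term of the decomposition contributes $\lesssim\tau\sqrt d=\Delta$.

Let $\xi$ be any other term and $\lambda$ its index, with $\lambda=\lambda_*$ for the first term. By Lemma A.3, $\langle u,\xi\rangle$ is sub-Gaussian with scale $\lesssim\sqrt\lambda\|u\|_\Sigma$. We claim that
$$\mathbb E\langle u,\xi\rangle^2\le L\tau^2\qquad\text{whenever }u\in\mathcal Q-\mathcal Q\text{ and }\|u\|_\Sigma\le\rho_\lambda.\tag{A.5}$$
For the first term this holds because $\rho_{\lambda_*}=C\tau$. For the others, take $q=L\sqrt\lambda\rho_\lambda$, so that $|\langle u,\xi\rangle|>q$ has probability at most $\eta$. The variable $\langle u,\xi\rangle$ is bounded by two, and is a signed sum of four variables covered by Lemma A.4. Hence
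$$\mathbb E\langle u,\xi\rangle^2\lesssim pg/\lambda+qg/\lambda+g^2p.$$
Here $pg/\lambda\le\tau^2$, and $qg/\lambda\le L\tau\sqrt{g^2p/\Delta}\le L\tau^2$ because $g\le p$. This proves (A.5).

Take a maximal $\rho_\lambda$-separated subset $\mathcal N$ of $\mathcal Q$ containing $0$. Dudley's inequality and Lemma A.2 give
$$\mathbb E\max_{x\in\mathcal N}|\langle x,\xi\rangle|\le L\sqrt\lambda\int_0^\infty\frac{\sqrt{p^3g}}{\max\{\rho,\rho_\lambda\}^2}\,d\rho\le\frac{L\sqrt{\lambda_*p^3g}}{\tau}\le L\Delta.$$
By (A.4) and (A.5), passing from $\mathcal N$ to $\mathcal Q$ costs at most $L\tau\sqrt d=L\Delta$. Summing the $O(\log(1/\eta))$ terms proves Theorem 2.2. ∎

## Appendix B. Proofs from Section 2

### B.1 Reduction to a Bayesian Problem

Consider the game in which nature chooses $\theta\in\Theta$ and a rule for the initial states. Play halts after $K$ episodes, or after the first episode in which the accumulated variance exceeds $2\Lambda$. Both players have finitely many pure strategies. By the minimax theorem, an expected loss achievable against every prior is achievable against all choices of nature by one randomized algorithm. Outside the game, this algorithm acts as if play had not halted.

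For an admissible $\theta^*$, choose $\theta\in\Theta$ within distance $\eta$. The two runs can be coupled to agree except with probability $KH\eta$. All values and one-step variances differ by $O(H\eta)$. So if the runs agree and the variance under $\theta^*$ is at most $\Lambda$, the game does not halt early.

It therefore suffices to analyze Algorithm 1 under an arbitrary prior. Sums over $k$ range over the episodes played, whose total variance is at most $2\Lambda+H$.

### B.2 Proof of Optimism

Let $\mathcal C_k$ be the set of $\theta$ with $|\langle x,\theta-m_{\mu_k}\rangle|\le U_k(x)$ for all tests $x$. Theorem 2.2(b), Markov's inequality and a union bound over $(p,g)$ give $\mu_k(\mathcal C_k)\ge1-\epsilon$.

For $\theta\in\mathcal C_k$, integrating over level sets gives $|(P_\theta-P_{\mu_k})V_{k,h+1}|\le b_{k,h}$. Abbreviate $b_{k,h}(s_h^k,a_h^k)$ by $b_{k,h}$. Backward induction yields, for $\theta\in\mathcal C_k$,
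$$0\le(V_{k,h}-V_h^*)(s)\le(V_{k,h}-V_h^{\pi_k})(s)\le2\,\mathbb E_\theta\Big[\sum_{h'=h}^{H-1}b_{k,h'}\ \Big|\ s_h^k=s\Big].\tag{B.1}$$

### B.3 Sum of Bonuses

At a step $(k,h)$ with $h<H$, let $\nu$ and $\nu^+$ be the posteriors just before and just after seeing $s_{h+1}^k$. Let $g_{k,h}$ be the conditional expectation of $D(\nu^+\|\mu_k)$ before the transition. Posteriors form a martingale and $\Phi$ is concave, so Theorem 2.2(a) gives
$$\mathbb E\sum_kg_{k,h}\le\mathbb E\sum_k\big[\Phi(\mu_k)-\Phi(\mu_{k+1})\big]\le Ld.\tag{B.2}$$

Let $Y,Y'$ be independent copies of $V_{k,h+1}(s')$ with $s'\sim P_\nu(\cdot|s_h^k,a_h^k)$, and let $T_{k,h}(u)=2\Pr(|Y-Y'|\ge u)$. Define
$$\mathcal T_h(u)=\mathbb E\sum_k\mathbb 1\{g_{k,h}\le c_0\}T_{k,h}(u),\qquad J_h(\alpha)=\mathbb E\sum_kb_{k,h}^\alpha,\qquad M_h=\max_{h\le h'<H}J_{h'}(3/2),$$
with $M_H=0$.

**Lemma B.1.** For $0<u\le1$ and $h<H$,
$$\mathcal T_h(u)\le L\big(\Lambda u^{-2}+(d+M_{h+1})u^{-3/2}\big),\qquad \mathcal T_{H-1}(u)\le L\Lambda u^{-2}.$$

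*Proof.* Suppose $g=g_{k,h}\le c_0$. Since $D\ge\mathrm{KL}$,
$$\mathrm{KL}(\nu\|\mu_k)+\mathbb E_\nu\mathrm{KL}(P_\theta\|P_\nu)\le g.$$
In particular, Pinsker's inequality gives $\nu(\mathcal C_k)\ge1/2$.

Let $\sigma^2$ be the one-step variance of $V_{h+1}^*$ under $\theta$, and let $W=V_{k,h+1}-V^*_{h+1}$. For $\theta\in\mathcal C_k$, Markov's inequality gives
$$P_\theta^{\otimes2}(|Y-Y'|\ge u)\lesssim\sigma^2u^{-2}+P_\theta[W^{3/2}]u^{-3/2}.$$
Change measure to $P_\nu^{\otimes2}$ by Lemma D.3, and average over $\nu(\cdot|\mathcal C_k)$:
$$T_{k,h}(u)\lesssim\mathbb E_\nu\Big[\mathbb 1_{\mathcal C_k}\big(\sigma^2u^{-2}+P_\theta[W^{3/2}]u^{-3/2}\big)\Big]+g.$$
Sum over $k$. By (B.1) and Jensen's inequality, the terms $\mathbb 1_{\mathcal C_k}W^{3/2}$ sum in expectation to at most $LM_{h+1}$. With (B.2), this proves the first bound.

For $h=H-1$ we have $V_{k,H}=V_H^*$ for every $\theta$. With $x=\phi_{V_H^*}(s_h^k,a_h^k)$,
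$$\mathrm{Var}(Y)=\mathbb E_\nu\sigma^2+x^\top C_\nu x.$$
By Lemma A.1 the last term is $\lesssim g\,\mathrm{Var}(Y)+\eta$. Since $c_0$ is small, $\mathrm{Var}(Y)\lesssim\mathbb E_\nu\sigma^2+\eta$. Chebyshev's inequality gives the second bound. ∎

**Lemma B.2.** For all $h<H$, both $J_h(1)$ and $M_h$ are at most $L\epsilon^{-3}R_H(\Lambda)$.

*Proof.* By (B.2), steps with $g_{k,h}>c_0$ contribute at most $Ld$. Consider any other step, and let $t_0$ be a median of $Y$. One of the events $\{Y>t\}$ and $\{Y\le t\}$ has probability at most $T_{k,h}(|t-t_0|)$. By convexity of $D$, its feature vector is quiet with this probability and gain $g_{k,h}$, with witness $\nu$.

Round $p$ and $g$ up to the grid, and split the integral defining $b_{k,h}$ dyadically in $|t-t_0|$. Since $U_k\le1$, for $\alpha\in\{1,3/2\}$ we get
$$b_{k,h}^\alpha\le\frac LK+\kappa L\sum_uu^\alpha\,w\big(T_{k,h}(u)+\eta_0,\ g_{k,h}+\eta_0\big),$$
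where $u$ ranges over the powers of two in $[1/(2K),1]$. Hölder's inequality and (B.2) give
$$J_h(\alpha)\le Ld+\kappa L\sum_uu^\alpha\min\Big\{d\sqrt{\mathcal T_h(u)+1},\ \big(d(\mathcal T_h(u)+d)\big)^{2/3}\Big\}.$$
Now insert Lemma B.1. For $\alpha=3/2$, use the second entry of the minimum. For $\alpha=1$, use the first entry when $\Lambda u^{-2}$ is the larger term in Lemma B.1, and the second otherwise. For a single $L$ independent of $h$,
$$J_h(3/2)\le\kappa L\big(d(\Lambda+d+M_{h+1})\big)^{2/3},$$
$$J_h(1)\le\kappa L\Big(d\sqrt\Lambda+\big(d(d+M_{h+1})\big)^{2/3}\Big),$$
$$M_{H-1}\le J_{H-1}(1)\le\kappa Ld\sqrt\Lambda.$$

Let $z_0=\min\{d\sqrt\Lambda,(d\max\{\Lambda,d\})^{2/3}\}$ and $z_{j+1}=(dz_j)^{2/3}$. Then
$$\max\{\Lambda,d\}\le z_0\le z_1\le\dots\le d^2,\qquad z_1\ge d\sqrt\Lambda,\qquad z_{H-2}=R_H(\Lambda).$$
Put $A=(3\kappa L)^3$, so that $3\kappa LA^{2/3}=A$. Induction on $j$ gives $M_{H-1-j}\le Az_j$, and then $J_h(1)\le2Az_{H-2}$. ∎

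### B.4 Regret Analysis

**Proof of Theorem 2.3(a).** Episodes with $\theta\notin\mathcal C_k$ cost at most $\epsilon K$ in expectation. By (B.1), the others cost at most $2\sum_hJ_h(1)$. Apply Lemma B.2 and Section B.1. ∎

**Proof of Theorem 2.3(b).** Write $V^*=V_1^*(s_1)$, and let $X_k$ be the return of episode $k$.

*Step 1: reaching a known target.* Fix $v$, restrict nature to parameters with $V^*\ge v-1/K$, and take $\epsilon=1/4$. Since $\mu_k(\mathcal C_k)>0$, (B.1) shows that $V_{k,1}(s_1)\ge v-1/K$ always. With $Y=V_{k,h+1}(s_{h+1}^k)$,
$$V_{k,1}(s_1)-X_k\le\sum_{h<H}\big[b_{k,h}+(P_{\mu_k}-P_\nu)Y+(P_\nu Y-Y)\big].$$
By Lemma A.1, the middle term is $\lesssim g_{k,h}+\sqrt\eta$. The last terms are martingale differences with variances at most $K^{-2}+\int_{1/K}^1uT_{k,h}(u)\,du$. By (B.2) and Lemmas B.1 and B.2, these variances sum in expectation to at most $LR_H(\Lambda)$. Doob's inequality now gives
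$$\mathbb E\max_{n\ge0}\sum_{k\le n}(v-X_k)\le LR_H(\Lambda).$$
Call this running sum the *shortfall*. Section B.1 and Markov's inequality provide $\bar R=LR_H(\Lambda)$ and an algorithm $\mathsf T(v)$ with the following property. If $V^*\ge v$, the probability that the shortfall exceeds $\bar R$ while the variance is still at most $\Lambda$ is at most $1/2$.

*Step 2: searching for the target.* Start with $\bar v=1$. For each scale $\Delta=1/2,1/4,\dots$, run five batches. A batch consists of $\lceil2\log_2(2K)\rceil$ fresh copies of $\mathsf T(\bar v-\Delta)$. Each copy runs for $\lceil2\bar R/\Delta\rceil$ episodes, and is interrupted if its shortfall exceeds $\bar R$. If all copies in a batch are interrupted, decrease $\bar v$ by $\Delta$. Stop after $K$ episodes in total.

Let $\mathrm{gap}_k=\sum_h[V_h^*(s_h^k)-Q_h^*(s_h^k,a_h^k)]\in[0,H]$. Its conditional mean is the regret of episode $k$. The difference $\mathrm{gap}_k-(V^*-X_k)$ is a sum of martingale differences whose variances are the terms of $\mathrm{Var}_K^*$. Work on $\{\mathrm{Var}_K^*\le\Lambda\}$. By Step 1 and Freedman's inequality, the following hold outside an event of probability $O(1/K)$:

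- $\bar v\ge V^*$ throughout;
- on every interval of episodes, $\big|\sum_k[\mathrm{gap}_k-(V^*-X_k)]\big|\le\bar R$;
- $\mathrm{Regret}(K)\le2\sum_k\mathrm{gap}_k+L$.

By the second item, a copy that finishes uninterrupted implies $\bar v\le V^*+2\Delta$. Suppose a scale starts with $\bar v\le V^*+4\Delta$, as the first does. Five decreases would contradict the first item. So if the scale ends, some copy has finished, and the next scale starts with the same invariant.

A copy can finish only if $2\bar R/\Delta\le K$, so only $O(\log 2K)$ scales are begun. Each copy has $\sum_k(V^*-X_k)\le3\bar R+2$. The last two items then give $\mathrm{Regret}(K)\le L\bar R$. ∎

## Appendix C. Proofs from Section 3

### C.1 A Single Gate

A *$(q,\ell)$-gate*, with $4\le q\le d$, has a uniformly random secret $z\in[q]^\ell$. A guess $a\in[q]^\ell$ *uses* the pairs $(i,a_i)$, and passes with probability
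$$\frac1q+\Big(1-\frac2q\Big)\frac{|\{i:a_i=z_i\}|}{\ell}.$$
Let $\iota=\lceil\log d\rceil$.

**Lemma C.1.** Let $\ell\ge\iota q$ and $N\le\ell^2/(3\iota q)$. Suppose that $z$ influences the history only through the outcomes of this gate, and that no pair is used more than $N$ times in the first $T$ attempts at it. Then the expected number of passes among these attempts is at most $7T/q$. If also $T\le\gamma qN$, the expected fraction of pairs $(i,z_i)$ used $N$ times in these attempts is at most $2\sqrt\gamma$.

*Proof.* Fix $i$ and condition on all other secret symbols. Consider the history up to the $T$-th attempt, or to the end of play if that comes first. Let $P_j$ be its law when $z_i=j$, and $P_0$ its law when position $i$ never matches.

The ratio $dP_j/dP_0$ is a product of at most $N$ factors $1+x$. Conditionally on the past, under $P_0$,
$$\mathbb Ex=0,\qquad |x|\le q/\ell\le1/\iota,\qquad \mathbb Ex^2\le2q/\ell^2.$$
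Thus $\mathbb E(1+x)^\iota\le1+2\iota^2q/\ell^2$, and the $\iota$-th moment of the ratio is at most $e^{2\iota/3}\le2^\iota$. For any events $E_j$, Hölder's and Jensen's inequalities give
$$\frac1q\sum_jP_j(E_j)\le2\Big(\frac1q\sum_jP_0(E_j)\Big)^{1-1/\iota}.$$
If $E_j$ says that a given attempt occurs and uses $(i,j)$, the events are disjoint and the right side is at most $2e/q$. This proves the first claim. If $E_j$ says that $(i,j)$ is used $N$ times, at most $\gamma q$ of the events occur together. This proves the second. ∎

### C.2 Proof of Theorem 3.1

**Construction.** The cascade has $G$ gates with independent secrets, traversed in the order $G,\dots,1$. Put $n=\lfloor(d-1)/(G+1)\rfloor$ and $\gamma=(1000G)^{-2}$.

- If $\Lambda=1$, take $G=\min\{H-2,\lfloor\log d\rfloor\}$ and $T_0=\lfloor n/100\rfloor$. Append an *exact gate*, passed only by guessing a uniform secret in $[n]$.
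- If $\Lambda\ge d$, take $G=\min\{H-1,\lfloor\log d\rfloor\}$ and $T_0=\lfloor\Lambda/\iota^{C}\rfloor$ for a large constant $C$.

Gate $j$ is a $(q_j,\ell_j)$-gate, where
$$q_j=\big\lceil(n^2/T_{j-1})^{1/3}\big\rceil+4G,\quad \ell_j=\lfloor n/q_j\rfloor,\quad N_j=\big\lfloor\ell_j^2/(3\iota q_j)\big\rfloor,\quad T_j=\lfloor\gamma q_jN_j\rfloor.$$
Set $K=T_G$. Inductively, $T_j=\tilde\Omega(d)$ and $q_j=\tilde O(d^{1/3})$, so $\ell_j\ge\iota q_j$. Moreover, for an absolute constant $C_1$,
$$\iota^{-C_1}(T_{j-1}/n^2)^{2/3}\le T_j/n^2\le1.$$
Hence $K\ge\iota^{-3C_1}n^2(T_0/n^2)^{(2/3)^G}=\tilde\Omega(R_H(\Lambda))$. In the second case, choose $C$ so that $K\ge100T_0$.

The adversary *closes* a pair of gate $j$ once it has been used in $N_j$ attempts at that gate. The initial state lists the closed pairs. An action that uses one leads directly to the absorbing state.

**Analysis.** By Lemma C.1, the first $T_j$ attempts at gate $j$ produce at most $7T_j/q_j\le7\gamma T_{j-1}$ passes in expectation. Let $\varphi_j$ be the fraction of correct pairs closed by these attempts. Each of the following events has probability at least $0.99$; for the first two this is Markov's inequality.

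1. For every $j$, at most $T_{j-1}$ of the first $T_j$ attempts at gate $j$ pass.
2. $\sum_j\varphi_j\le1/4$.
3. The first $T_0$ attempts at the exact gate, if there is one, all fail.

On the first event, gate $j$ is attempted at most $T_j$ times in $K$ episodes, so every position keeps an open symbol. On the first two events, every episode therefore has
$$V_1^*(s_1^k)\ge1-\sum_j(1/q_j+\varphi_j)\ge1/2.$$

Let $k_0$ be the first episode in which the total reward exceeds $0$ (if $\Lambda=1$) or $T_0$ (if $\Lambda\ge d$). On the three events, $k_0>K$. The expected reward up to episode $\min\{k_0,K\}$ is at most $\beta$, where $\beta=0.02$ or $\beta=T_0+1$ respectively.

By (3.1), both the variance and $\sum_kV_1^{\pi_k}(s_1^k)$ up to that episode have expectation at most $\beta$. With probability at least $0.8$, both are at most $10\beta\le\min\{\Lambda,K/4\}$. So with probability at least $0.77$, we have $\mathrm{Var}_K^*\le\Lambda$ and $\mathrm{Regret}(K)\ge K/4$. Some fixed choice of secrets does at least as well as this average.

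**Fixed initial state.** Close no pairs, and instead take $q_j=\lceil(n^2/T_{j-1})^{1/4}\rceil+4G$ and $T_j=\lfloor\gamma N_j\rfloor$. The usage condition of Lemma C.1 now holds automatically, and still $7T_j/q_j\le7\gamma T_{j-1}$. The recursion becomes $T_j/n^2\ge\iota^{-C_1}(T_{j-1}/n^2)^{3/4}$, and the rest is unchanged. ∎

### C.3 Proof of Theorem 3.4

Let $n=\lfloor(d-1)/2\rfloor$ and $K=\lfloor n^2/2000\rfloor$. There is one uniform secret $z\in\{1,2\}^n$ and one guess $a$ per episode. Let $f$ be the fraction of positions where they agree. The cascade has $\lceil10\log n\rceil$ random gates, each passed with probability $f$. They are followed by $n$ exact gates, the $i$-th of which checks that $a_i=z_i$.

If $a=z$, all transitions are deterministic and the return is one. If $a\ne z$, the return is zero and both successors of each random gate have value zero. Hence $V^*$ has zero variance everywhere.

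Consider an auxiliary process in which $f$ is clipped to $[1/4,3/4]$ and episodes end after the random gates. It can be coupled with the true process until a guess has $|f-1/2|>1/4$ or passes all random gates. In the auxiliary process, the second event has probability at most $K(3/4)^{10\log n}=o(1)$.

An auxiliary episode attempts at most four gates in expectation. Flipping one symbol of $z$ changes each outcome by at most $16/(3n^2)$ in KL divergence. Since the symbols are independent,
$$I(z;\text{history})\le\sum_iI(z_i;\text{history}\mid z_{-i})\le22K/n.$$
If $z$ were independent of the history, Hoeffding's inequality would bound the probability of a guess with $|f-1/2|>1/4$ by $2Ke^{-n/8}$. By data processing, its actual probability is at most
$$\frac{22K/n+\log2}{n/8-\log(2K)}\le0.1.$$
So with probability at least $4/5$ the secret is never guessed, and every episode has regret one. Averaging over $z$ completes the proof. ∎

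## Appendix D. Auxiliary Lemmas

**Lemma D.1** (Bubeck and Eldan, 2015; Chewi, 2021). The entropic barrier $\psi$ of an $n$-dimensional convex body is an $n$-self-concordant barrier. At each interior point $z$, the matrix $\nabla^2\psi(z)^{-1}$ is the covariance of a log-concave distribution on the body with mean $z$. By standard properties of such barriers (Nesterov and Nemirovskii, 1994),
$$\psi(z')\ge\psi(z)+\langle\nabla\psi(z),z'-z\rangle+t-\log(1+t),\qquad t=\|z'-z\|_{\nabla^2\psi(z)},$$
and $\psi((1-\eta)z+\eta\theta_0)\le\psi(\theta_0)+n\log(1/\eta)$ for all $z$ in the body, where $\theta_0$ is the minimizer. We apply this within the affine hull of $\Theta$.

**Lemma D.2** (Bizeul and Klartag, 2025, Theorem 1.5 and Corollary 1.6). Let $X$ be an isotropic log-concave vector and $G$ a standard Gaussian vector in $\mathbb R^n$. Every convex, positively homogeneous $F:\mathbb R^n\to[0,\infty)$ satisfies $\mathbb EF(G)\lesssim\log(2n)\,\mathbb EF(X)$.

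**Lemma D.3** (standard). Let $h^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. For $0\le F\le1$, we have $\mathbb E_PF\le2\mathbb E_QF+2h^2(P,Q)$. Moreover, $h^2$ is symmetric, at most the KL divergence, and subadditive over products.
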